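# Exactly Solvable Restrictions of Steiner Tree: A Threshold at 5/3 unless NP ⊆ P/poly

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The k-restricted Steiner trees of a graph form a family of solutions that does not depend on the edge costs and in which an edge used several times is paid several times. For k = 3 a cheapest member can be found in polynomial time and is a 5/3-approximation. For k ≥ 4 the ratio is better, but the problem is NP-hard. We ask whether some other exactly solvable family improves on 5/3, and prove that none does unless NP ⊆ P/poly.

More generally, suppose that each seller owns any number of edges, and that edges may be bought in several copies, each at full cost. In this model there is a deterministic truthful 5/3-approximation, and no polynomial-time universally truthful mechanism has ratio 5/3 − ε unless NP ⊆ P/poly. The lower bound holds already for two sellers. Truthfulness in expectation allows ratio ln(4) + ε, so the two notions are separated.

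For sellers who own one edge each, we obtain a deterministic truthful 5/3-approximation that buys no edge twice, although the edges bought may contain cycles.

## 1. INTRODUCTION

An instance of the Steiner tree problem consists of an undirected graph G = (V, E), nonnegative rational edge costs c, and terminals R ⊆ V. The other nodes are *Steiner nodes*. A *network* is a vector $m\in\mathbb Z_{\ge0}^E$ whose support connects all terminals. Its cost is c·m and its *size* is $|m|=\sum_e m_e$. The minimum cost opt of a network is attained by a Steiner tree.

A *k-restricted Steiner tree* is a sum of trees, each connecting a designated set of at most k terminals, such that the designated sets form a hypertree on R. Borchers and Du [1] determined the worst-case ratio $\rho_k$ between the cheapest such network and opt. In particular, $\rho_2=2$, $\rho_3=5/3$, $\rho_4=3/2$, and $\rho_k\to1$.

Exact optimization is polynomial for k ≤ 3 and NP-hard for k ≥ 4. Byrka, Grandoni, Rothvoß and Sanità [3] therefore optimize exactly over a fractional version of the family, the relaxation k-DCR. Their iterative randomized rounding then gives ratio ln(4) + ε.

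Is it necessary to give up integral solutions at this point? Bounding the size of components is only one way to restrict the problem. Call a *restriction* any rule that assigns to (G, R) a finite nonempty set of networks, without seeing c. Its *ratio* is the worst-case quotient of its cheapest member and opt. It is *exactly solvable* if a cheapest member can be found in polynomial time. The members may have large components, cycles and arbitrary multiplicities, and the rule may depend on the names of the nodes.

> What is the best ratio of an exactly solvable restriction of Steiner tree?

Exact optimization is also the basic way to obtain truthfulness. Suppose that E is partitioned among *sellers*, none of whom is needed to connect R. A seller knows the costs of its own edges and incurs $c_e$ for every copy of e that it supplies. A *mechanism* collects bids, chooses a network, and pays the sellers.

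- It is *truthful* if bidding the true costs always maximizes a seller's payment minus cost.
- It is *individually rational* if that utility is nonnegative for a truthful seller.
- A randomized mechanism is *universally truthful* if it is truthful for every fixed sequence of coins.
- It is *truthful in expectation* if true bids maximize expected utility.

Every exactly solvable restriction gives a truthful mechanism through Vickrey–Clarke–Groves (VCG) payments.

### 1.1 Our Results and Techniques

The upper bound is a short combination of known tools (see Section 2).

**Theorem 1.** *In the model above there is a deterministic, polynomial-time, truthful and individually rational mechanism with ratio 5/3. If every seller owns one edge, there is such a mechanism that buys every edge at most once. Its output connects R but need not be acyclic.*

Our main result is the matching lower bound.

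**Theorem 2.** *Let ε > 0. In the model above, suppose that a universally truthful mechanism runs in polynomial time for all coin sequences and has expected cost at most (5/3 − ε)·opt. Then NP ⊆ P/poly. This holds even if there are only two sellers and individual rationality is not required.*

**Corollary 3.** *Unless NP ⊆ P/poly, the best ratio of an exactly solvable restriction is exactly 5/3.*

In contrast, k-DCR gives a mechanism with ratio ln(4) + ε that is truthful in expectation (Proposition 4).

The proof of Theorem 2 has three steps.

1. A star with three edges provides two connections, at 3/2 edges per connection. A parity argument on binary trees shows that any mechanism below 5/3 must often produce *patterns* that, after contractions, use fewer than 3/2 edges per connection (Section 3).
2. These patterns may occur in only an exponentially small fraction of their possible positions. We show that this still suffices to place an instance of 3-dimensional matching, without knowing its solution, so that the solution is among the mechanism's possible outputs (Section 4).
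3. Truthfulness forces the mechanism to do at least as well as this hidden solution. This alone is no contradiction, because the hidden solution may waste copies of edges. We show that a mechanism that does as well on an instance with no large matching must often produce a *simpler* pattern. The descent cannot continue forever (Section 5).

### 1.2 Related Work

Without incentives, the ratio ln(4) was recently improved by Hajiaghayi and Hajiaghayi [12], and to 1.288 by Li, Zeng, Zhang and Zhang [15]. Prömel and Steger [19] obtained ratio 5/3 + ε from 3-restricted trees. The weighted linear matroid parity algorithm of Iwata and Kobayashi [13] makes their approach exact and deterministic.

For single-edge sellers, the best earlier deterministic mechanism known to us is that of Gualà and Proietti [11]. It has ratio 2 − 2/|R| and outputs a tree. Zhang, Liu, Deng and Yin [20] achieve ln(4) + ε with truthfulness in expectation. Nisan and Ronen [16] showed, for a class of cost-minimization problems that includes multicast trees, that truthful VCG-based mechanisms are either optimal or arbitrarily bad. Paying for repeated edges, as k-restricted trees do, avoids this dichotomy.

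Computational lower bounds for truthful mechanisms were developed by Papadimitriou, Schapira and Singer [17]; see also [2, 6, 8]. From this line of work we take the idea of embedding a hard problem in the options offered to one participant. Our embedding uses dependent random choice [5, 9] in place of the usual shattering arguments. Dobzinski and Dughmi [7] separated truthfulness in expectation from universal truthfulness for a variant of multi-unit auctions.

## 2. MECHANISMS FROM RESTRICTED TREES

We use the following result of [13]. Given weighted pairs of vectors over GF(2), one can find in deterministic polynomial time a minimum-weight set of pairs whose union is a basis, if one exists. Let $opt_3(G)$ be the minimum cost of a 3-restricted Steiner tree.

**Proof of Theorem 1.** Represent one terminal by the zero vector and the others by unit vectors. Add |R| − 1 dummy unit vectors $d_i$ in new coordinates. Create the following pairs:

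- (u + v, u + w) for any three terminals u, v, w, weighted by their Steiner tree cost;
- $(u+v,d_i)$ for any two terminals and any i, weighted by their distance;
- $(d_i,d_j)$ for i ≠ j, with weight zero.

In a basis made of pairs, the terminal sets form a hypertree. Conversely, every hypertree of pairs and triples gives a basis, since it leaves an even number of dummies unused. So we can compute a cheapest 3-restricted Steiner tree m. Its cost is at most (5/3)·opt.

Buy m, and pay the owner of $E_i$ the amount $opt_3(G-E_i)-\sum_{e\notin E_i}c_em_e$. Evaluated at that seller's true costs, its utility is $opt_3(G-E_i)-c\cdot m$. True bids maximize this quantity and make it nonnegative.

For single-edge sellers, buy only the support of m. Fix all bids except the bid b for edge e, and let f(b) be the 3-restricted optimum. Let θ be the least b with $f(b)=opt_3(G-e)$. Every optimum uses e when b < θ, and none does when b > θ. Paying θ to a winner is therefore truthful and individually rational.

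To find θ, start at b = 0. While $f(b)<opt_3(G-e)$, increase b by $(opt_3(G-e)-f(b))/m_e$, where m is optimal at b. This never passes θ. The integer $m_e<|R|$ strictly decreases between consecutive steps, so there are fewer than |R| steps. ∎

For comparison we record a standard application of the method of Lavi and Swamy [14]; see also [20].

**Proposition 4.** *For every constant ε > 0, the same model admits a polynomial-time mechanism that is truthful in expectation and has ratio ln(4) + ε.*

**Proof.** Let Q be the set of edge-usage vectors of feasible k-DCR solutions, where a component may be any tree of G connecting its terminals. The set Q is independent of c. A minimizer y of c·y over Q can be computed in polynomial time, and $c\cdot y\le\rho_k\,opt$ [3].

Fix a rational α > ln(4). For any nonnegative costs, the algorithm of [10] finds a Steiner tree of cost at most α times the minimum over Q. Hence, by [4], we can compute a distribution of Steiner trees whose mean is dominated by αy. Add random copies of edges until the mean equals αy. VCG payments for the range αQ complete the mechanism. ∎

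## 3. EFFICIENT PATTERNS

For the rest of the paper, fix ε and a mechanism as in Theorem 2. Let N be large, and let $G_N$ be the complete graph on N terminals and $N^2$ Steiner nodes. Hidden constants may depend on ε and on the fixed patterns and parameters under discussion, but never on N. The *density* of a subset is its size divided by the size of the ambient set.

### 3.1 Patterns and Their Order

A *pattern* P is a finite set of abstract nodes, each marked terminal or Steiner, partitioned into *parts* of two kinds. A *blob* contains a terminal, and a *hub* does not. The pattern also has a multigraph in which every edge joins a hub to a blob or to an extra point ∞. We require every blob to be connected to ∞.

A *labeling* maps abstract nodes to nodes of $G_N$ of the same kind. A network *contains* a collection of labeled patterns if three conditions hold:

- all labels are distinct;
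- no edge of the network joins two different patterns of the collection;
- for each pattern, contracting its parts, contracting all other nodes to ∞, and deleting loops gives exactly its multigraph.

A network that contains a collection also contains every subcollection.

A *leaf* is a blob of degree one, counting multiplicities. Suppose P has r blobs, of which ℓ are leaves and p = r − ℓ are not. Let M be the number of edges not incident to a leaf, and let u be the number of hubs adjacent to a leaf. For a hub s, let $\ell_s$ and $M_s$ count its edges to leaves and its other edges. The *surplus* of P is

$$\sigma=3r-2(\ell+M)=3p+\sum_s(\ell_s-2M_s).\tag{1}$$

We call P *efficient* if σ > 0, that is, if it has fewer than 3/2 edges per blob.

**Lemma 5.** *An efficient pattern has a hub with at least two leaves.*

**Proof.** Otherwise u = ℓ. After deleting the leaves, the p remaining blobs and these u hubs are still connected to ∞. Thus M ≥ p + ℓ. Also M ≥ 2p, since the remaining blobs have degree at least two. Adding the two inequalities gives σ = 3p + ℓ − 2M ≤ 0. ∎

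A hub s is *strong* if $\ell_s>2M_s$. Connectivity then gives $M_s\ge1$, and so $\ell_s\ge3$. The *star* of s is the pattern formed by s and its leaves, with its other edges redirected to ∞. The star of a strong hub is efficient, and a network containing P also contains this star.

An efficient pattern is *reduced* if it is a star or has no strong hub. Every efficient pattern is therefore reduced or contains a reduced star. For a reduced pattern without a strong hub, (1) gives 0 < σ ≤ 3p. Define

$$\operatorname{key}(P)=\begin{cases}(0,\ \ell,\ M,\ 0)&\text{if }P\text{ is a star},\\(p,\ 3p-\sigma,\ \ell,\ \ell-u)&\text{otherwise.}\end{cases}$$

Keys are vectors of nonnegative integers and are compared lexicographically. There is no infinite decreasing sequence of keys.

### 3.2 Where 5/3 Comes From

For h ≥ 1, let $T_h$ be the complete binary tree with $2^h$ terminal leaves, together with a *top edge* above its root. The height of an edge is the height of its lower end. Give weight 2 to edges of height 0, weight $2^i$ to edges of height 0 < i < h, and weight $3\cdot2^h$ to the top edge. The total weight is $(h+4)2^h$. This is a variant of the extremal tree of [1].

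A *frontier* of an edge e is a set of edges, at or below e, that meets every downward path from e to a leaf exactly once.

**Lemma 6.** *Give the edges of $T_h$ integer multiplicities $m_e\ge1$ with total weight below $(5h/3+3)2^h$. Then the top edge $e_0$ has a frontier $\Phi\ne\{e_0\}$ such that*

$$m_{e_0}+\sum_{f\in\Phi}m_f<\tfrac32|\Phi|.$$

**Proof.** Let D(e) be the maximum of $\sum_{f\in\Phi}(3-2m_f)$ over the frontiers of e. At height zero, $D(e)=3-2m_e$. If e has children e′ and e″, then

$$D(e)=\max\{3-2m_e,\ D(e')+D(e'')\}.$$

Suppose the conclusion fails. Since $3-2m_{e_0}\le2m_{e_0}$, we then have $D(e_0)\le2m_{e_0}$.

Let $\bar m_i$ and $d_i$ be the averages of m and D at height i. Let $a_i$ be the fraction of edges at height i with even D. The even integer $2m_e$ is at least 3 − D(e), so

$$2\bar m_i\ge3-d_i+a_i.\tag{2}$$

The *increment* D(e) − D(e′) − D(e″) is a nonnegative integer. Its average at height i ≥ 1 is $\iota_i=d_i-2d_{i-1}$. With $I=\sum_{i=1}^h\iota_i\ge0$, summation gives

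$$-\sum_{i=0}^h d_i=I+d_0-2d_h.\tag{3}$$

An edge with odd D and increment zero has a child with even D. Hence $1-a_i-\iota_i\le2a_{i-1}$, and summing over i yields

$$3\sum_{i=0}^h a_i\ge h-I.\tag{4}$$

Combining (2)–(4),

$$\sum_{i=0}^h\bar m_i\ \ge\ \frac{3(h+1)}2+\frac{I+d_0-2d_h}{2}+\frac{h-I}{6}\ \ge\ \frac{5h}3+\frac32+\frac{d_0}2-d_h.$$

Now use $d_0=3-2\bar m_0$ and $d_h\le2\bar m_h$. We get $\sum_i\bar m_i+\bar m_0+2\bar m_h\ge5h/3+3$. The left side is the total weight divided by $2^h$, a contradiction. ∎

The frontier defines an efficient pattern. The subtrees below Φ are its blobs, the nodes above Φ form one hub, and the top edge leads to ∞.

### 3.3 The First Rich Pattern

Let $\mathcal C$ be the set of integer cost vectors on $G_N$ with entries in $[1,N^5]$. Edges of cost $N^5$ are called *forbidden*. Fix h with (5h/3 + 3)/(h + 4) ≥ 5/3 − ε/4.

We define a distribution $\mathcal D$ on $\mathcal C$. Label $n_0=\lfloor N^{1/10}\rfloor$ copies of $T_h$ by uniformly random distinct nodes of the proper kinds. Each tree edge costs N times its weight. Every edge from the root of a copy to an unlabeled node counts as a top edge of that copy. Edges between unlabeled nodes cost 1, and all remaining edges are forbidden. The optimum is at most

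$$B=N+n_0N(h+4)2^h.$$

The next lemma is our only use of truthfulness.

**Lemma 7.** *There are maps $A_0,\dots,A_N$ from $\mathcal C$ to networks of $G_N$, computed by circuits of size $N^{O(1)}$, such that:*

*(a) $\mathbb E_{c\sim\mathcal D}[c\cdot A_0(c)]\le(5/3-\varepsilon/2)B$;*

*(b) if j < N, m is an output of $A_j$, and $c'\in\mathcal C$ satisfies $c'\cdot m\le N^5$, then $c'\cdot A_{j+1}(c')\le c'\cdot m$.*

**Proof.** The first seller owns $G_N$. The second owns a star joining one extra Steiner node to all terminals, and always bids $2^{N^6}$ on each edge. Let $A_j(c)$ be the outcome when the first seller bids $2^{jN}c$.

The optimum on such an input is at most $2^{N^2}N^6$. So the second seller supplies an edge with probability at most $2N^6\,2^{N^2-N^6}$. There are at most $2^{N^5}$ pairs (j, c). With probability 1 − o(1), the coins are therefore such that the second seller supplies nothing on any of these inputs. Conditioning on this event raises the expectation in (a) by a factor of at most 1 + o(1). Fix coins in this event for which (a) holds.

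For (b), write $m=A_j(c)$ and $m'=A_{j+1}(c')$. Neither of the two bids is a profitable deviation from the other. Adding these two inequalities cancels the payments and gives

$$(2^Nc'-c)\cdot(m'-m)\le0.$$

Since $0\le c\le N^5c'$, it follows that $(2^N-N^5)\,c'\cdot m'\le2^N c'\cdot m$. For large N this gives c′·m′ < c′·m + 1, and both costs are integers. ∎

Let Λ(P) be the set of all labelings of P. For $n\le N^{1/10}$, call P *(j, n, L)-rich* if at least an $e^{-Ln}$ fraction of the sequences in $\Lambda(P)^n$ are contained in outputs of $A_j$ of size at most $N^{3/2}/n$.

We obtain richness by counting. A *placement* in a set X of abstract nodes is a pattern together with an injection of its nodes into X that preserves their kinds.

**Lemma 8.** *Consider $t\le N^{1/10}$ lists, each consisting of O(1) placements in X of patterns from a fixed finite set. Suppose that an $e^{-O(t)}$ fraction of the labelings of X have the following property: some output of $A_j$ of size at most $N^{3/2}/t$ contains a collection of Ω(t) labeled placements from distinct lists. Then one of the patterns is (j, n, O(1))-rich for some n = Ω(t).*

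**Proof.** There are $e^{O(t)}$ ways to select at most one placement from each list. Hence a single selection works for an $e^{-O(t)}$ fraction of the labelings. Keep its n = Ω(t) placements of the most frequent pattern P. They are node-disjoint, so restricting a labeling to them is a coordinate projection onto $\Lambda(P)^n$. Projection does not decrease density. ∎

**Lemma 9.** *Some reduced pattern with at most $2^{h+1}$ nodes is (0, n, O(1))-rich, with $n=\Omega(N^{1/10})$.*

**Proof.** Draw c from $\mathcal D$ and let $m=A_0(c)$. Call a copy of $T_h$ *cheap* if m uses no forbidden edge and spends less than $N(5h/3+3)2^h$ on that copy. Let z be the fraction of cheap copies. Then

$$c\cdot m\ge(1-z)\,n_0N(5h/3+3)2^h.$$

By Lemma 7(a) and the choice of h, we have $\mathbb E[z]=\Omega(1)$. Also $\mathbb E|m|=O(N^{1.1})$. So with probability Ω(1), both z = Ω(1) and $|m|\le N^{3/2}/n_0$ hold.

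In a cheap copy every tree edge is used, since the leaves must reach the unlabeled terminals. Lemma 6 gives an efficient pattern in the copy, and hence a reduced one. No edge of m joins two copies.

There are finitely many efficient patterns with at most $2^{h+1}$ nodes, since efficiency bounds the number of edges. Moreover, all but an o(1) fraction of the labelings are injective. Apply Lemma 8 with one list for each copy. ∎

## 4. HIDING A MATCHING

This section does not involve mechanisms. We first show that a family of density $e^{-Ln}$ contains most short sequences drawn from a suitable dense set.

**Lemma 10.** *Let $F\subseteq\Lambda^n$ have density at least $e^{-Ln}$. There are a set H ⊆ Λ of density at least $e^{-L-1}$ and a family of subsets of H, called* live*, such that:*

*(a) the empty set is live, and every live set occurs among the entries of some member of F;*

*(b) if S is live, then $\{\omega\in H: S\cup\{\omega\}\text{ is not live}\}$ has density at most $(|S|+1)\ln(2|\Lambda|)/n$ in Λ.*

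**Proof.** Write d(·) for density in Λ. Choose H to maximize $|F\cap H^n|\,e^{-n\,d(H)}$, and put $F'=F\cap H^n$. Comparison with Λ gives $|F'|\ge e^{-n}|F|$, so $d(H)\ge e^{-L-1}$. For Z ⊆ H, comparison with H∖Z shows that at most an $e^{-n\,d(Z)}$ fraction of F′ avoids Z.

Call S live if at least a $(2|\Lambda|)^{-|S|}$ fraction of F′ contains S. This gives (a).

Let Z be the set in (b). The members of F′ that contain S and meet Z form a fraction of at most $|\Lambda|(2|\Lambda|)^{-|S|-1}$. Therefore at least a $\frac12(2|\Lambda|)^{-|S|}$ fraction avoids Z. Comparing this with $e^{-n\,d(Z)}$ proves (b). ∎

An instance of 3-dimensional matching has three classes of q elements and a set of triples, each with one element from every class. We use the following gap version.

**Theorem 11 [18].** *There are constants Δ ≥ 2 and γ > 0 for which the following problem is NP-hard. Given an instance in which every element lies in at most Δ triples, distinguish whether it has a perfect matching (yes-instance) or no matching with more than (1 − γ)q triples (no-instance).*

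We may assume that every element lies in a triple. To ease the embedding, we replace an instance by its *expansion* U.

- For every triple e, create three *ports*, one in each class, and a *main triple* consisting of them.
- For every element v of class i, create a *pair* of nodes, one in each of the other two classes. For every e containing v, create a triple consisting of this pair and the class-i port of e.

The classes of U have a common size t = Θ(q), and all degrees are at most Δ.

A perfect matching gives one of U: join the ports of the matched triples to pairs, and use the main triples of all the others.

Conversely, take a matching of U with t − g triples. At least q − g pairs of first-class elements are matched, and they are matched to ports of distinct original triples. The main triples of these are unused, and at most 2g of them have an uncovered port. The others have all three ports matched to pairs, so they are pairwise disjoint. They form a matching of size at least q − 3g. Thus, **for a no-instance, every matching of U has at most t − Ω(t) triples.**

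Now let $\Lambda=\Lambda_1\times\Lambda_2\times\Lambda_3\times\Lambda_4$. An *assignment* φ gives each class-i node of U a value in $\Lambda_i$, and each triple of U a value in $\Lambda_4$. A triple f thereby receives a point φ(f) ∈ Λ.

**Lemma 12.** *Let H ⊆ Λ have density at least a constant δ > 0. There is a distribution of assignments, samplable in time polynomial in |Λ| and t, such that:*

*(a) φ(f) ∈ H for every triple f;*

*(b) no assignment has more than $e^{O(t)}$ times its uniform probability;*

*(c) if $f_1,\dots,f_i$ are disjoint triples, and Z ⊆ Λ is determined by $\varphi(f_1),\dots,\varphi(f_{i-1})$ and always has density at most ζ, then $\Pr[\varphi(f_i)\in Z]=O(\zeta)$;*

*(d) given all other values, the $\Lambda_4$-value of a triple takes each value with probability $O(1/|\Lambda_4|)$.*

**Proof.** We begin with dependent random choice, as in [5, 9]. Let $H_0\subseteq\Lambda_1\times\Lambda_2\times\Lambda_3$ consist of the points that are completed to a point of H by at least a δ/2 fraction of $\Lambda_4$. Its density is at least $\delta_0=\delta/2$.

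For i ≤ 3 and $\omega\in\Lambda_i$, let $\Gamma_i(\omega)$ be the set of values of the other two coordinates that complete ω to a point of $H_0$. Put

$$\delta_1=(\delta_0/4)^4,\qquad \kappa=6^{-\Delta}/2,\qquad \beta=\kappa\,\delta_1^\Delta/2.$$

Call a Δ-tuple of points *bad* if, for some i, the sets $\Gamma_i$ of their i-th coordinates have an intersection of density below β.

For each i ≤ 3, choose $w_i$ independently and uniformly from the product of the other two coordinates. Let

$$H_1=\{g\in H_0: w_i\in\Gamma_i(g_i)\text{ for }i=1,2,3\}.$$

The points of $H_0$ for which some $\Gamma_i(g_i)$ has density below $\delta_0/4$ form a set of density at most $3\delta_0/4$. Hence $H_1$ has expected density at least $\delta_1$. A fixed bad tuple lies in $H_1^\Delta$ with probability below β. By convexity, the density of $H_1^\Delta$, minus 1/κ times the density of its bad tuples, has expectation at least $\delta_1^\Delta/2$. So we can fix $H_1$ with density Ω(1) such that at most a κ fraction of $H_1^\Delta$ is bad. Exhaustive search finds it.

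*Sampling.* For each original triple e in turn, we choose a point $g_e\in H_1$ giving the values of its three ports. The *risk* of an original element v is the probability of obtaining a bad tuple when the points $g_e$ chosen so far, for e containing v, are completed to a Δ-tuple by uniform points of $H_1$. Initially it is at most κ.

Choose $g_e$ uniformly among the points of $H_1$ that multiply each of the three affected risks by at most 6. By Markov's inequality, at least half of $H_1$ qualifies. All final risks are at most 1/2. So, for an element v of class i, the sets $\Gamma_i$ of its adjacent ports have an intersection of density at least β. Choose the values of the pair of v uniformly from that intersection.

Every triple of U now has a point of $H_0$. Choose its $\Lambda_4$-value uniformly among the completions in H. This proves (a) and (d).

*Analysis.* We made O(t) choices. Each is uniform on a set of density Ω(1), which gives (b). Moreover, each choice is consulted by only O(1) later choices. Extend the rules to all histories by choosing uniformly whenever the prescribed set is smaller than guaranteed above.

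For (c), note that $\varphi(f_i)$ is read from at most three choices. Replace these choices, and all choices that consult them, by independent uniform ones. Only O(1) rules change, so every event is at most O(1) times as likely in the original experiment as in the new one. In the new experiment, $\varphi(f_i)$ is uniform on Λ. It is also independent of $\varphi(f_1),\dots,\varphi(f_{i-1})$, because disjoint triples use disjoint coordinates. The event in (c) then has probability at most ζ. ∎

## 5. THE DESCENT

For a reduced pattern P, let Next(P) be the set of reduced patterns with smaller key and at most Δ times as many nodes. This set is finite up to isomorphism.

**Lemma 13 (Descent Lemma).** *Fix a reduced pattern P and constants j, L and η > 0. Let N be large, and suppose P is (j, n, L)-rich with $n\ge N^\eta$. Then at least one of the following holds:*

*(i) a circuit of size $N^{O(1)}$ decides all instances of Theorem 11 with $q\le n^{1/4}$;*

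*(ii) some pattern in Next(P) is (j + 1, n′, O(1))-rich, with $n'\ge n^{1/5}$.*

We describe a randomized test, analyze it in Lemmas 14 and 15, and then prove the Descent Lemma.

Take disjoint copies of the given matching instance until $q=\Theta(n^{1/4})$. Let U be the expansion, so that $t=\Theta(n^{1/4})$.

By Lemma 5, P has a hub s with two leaves a and b. Build a set X of abstract nodes from the following:

- a copy of P − {s, a, b} for each first-class node of U, which we call a *slot*;
- a copy of a for each second-class node;
- a copy of b for each third-class node;
- a copy of s for each triple.

Each triple of U determines a copy of P in X. Split Λ(P) into the four corresponding factors. An assignment is then the same thing as a labeling of X.

Put $W=\lfloor N^{3/2}/n\rfloor$. An injective labeling φ of X defines costs $c_\varphi\in\mathcal C$. An edge inside one part, or between two unlabeled nodes, costs 1. Now regard the unlabeled nodes as ∞, and consider an edge whose ends lie in parts (or ∞) that are adjacent in the copy of P of some triple. It is

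- *heavy*, of cost (Mt + 1)(W + 1), if one of these parts is a copy of a leaf of P;
- *light*, of cost W + 1, otherwise.

All other edges are forbidden. Finally, set

$$\tau=\ell t\,(Mt+1)(W+1)+Mt\,(W+1)+W.$$

Since $\tau=O(t^2W)$ and $t^3=o(n)$, we have $\tau\le N^{3/2}/t$.

Apply Lemma 10 to the family F of sequences that witnesses the richness of P. The resulting set H has polynomial size and is given to the test as advice.

> (1) Sample a labeling φ of X by Lemma 12.
> (2) If φ is not injective, reject.
> (3) Compute $m'=A_{j+1}(c_\varphi)$, and accept if $c_\varphi\cdot m'\le\tau$.

*Figure 1: The test for 3-dimensional matching.*

**Lemma 14.** *A yes-instance is accepted with probability 1 − o(1).*

**Proof.** Let $f_1,\dots,f_t$ be a perfect matching of U, and put $S_i=\{\varphi(f_1),\dots,\varphi(f_i)\}$. If $S_{i-1}$ is live, let Z be the union of $S_{i-1}$ and the exceptional set of Lemma 10(b). Otherwise let Z be empty. The density of Z is O(t log N / n). By Lemma 12(a) and (c), with probability $1-O(t^2\log N/n)=1-o(1)$ the set $S_t$ is live and has t distinct members.

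In that case some output m of $A_j$, of size at most W, contains these t labeled copies of P. Choose m as a function of $S_t$.

The only nodes of X outside these copies belong to the copies of s for unmatched triples. There are O(t) of them, and all are Steiner nodes. By Lemma 12(d), the probability that one of their labels is repeated or is touched by m is $O(t(W+t)/N^2)=o(1)$.

Outside these failure events, φ is injective. The network m then has exactly ℓt heavy edges and Mt light edges, and all its other edges cost 1. Thus $c_\varphi\cdot m\le\tau$, and the test accepts by Lemma 7(b). ∎

Suppose now that the test accepts. Then m′ uses no forbidden edge, and |m′| ≤ τ. Each of the ℓt copies of a leaf needs a heavy edge. One further heavy edge would exceed the budget. Hence **every copy of a leaf has degree exactly one, and m′ has at most Mt light edges**, counted with mult-iplicity.

For a slot x, let $P_x$ consist of its own parts, the copies of s for the triples containing x, and the copies of a and b that m′ attaches to these hubs. Its edges are given by m′. The $P_x$ partition X, and no edge of m′ joins two of them. Every blob must reach the unlabeled terminals, so each $P_x$ is a pattern. It has at most Δ times as many nodes as P, and m′ contains the whole collection.

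Call x *improved* if $P_x$, or the star of one of its hubs, lies in Next(P).

**Lemma 15.** *If the test accepts and exactly g slots are improved, then U has a matching with t − O(g) triples.*

**Proof.** *Case 1: P is a star.* Then ℓ > 2M ≥ 2. Consider the hubs of all the $P_x$ that have a leaf. Let ℓ′ ≤ ℓ and M′ ≥ 1 denote the two edge counts of such a hub. We have $\sum\ell'=\ell t$ and $\sum M'\le Mt$, so

$$\sum(M\ell'-\ell M')\ge0.$$

A hub with a nonnegative term is strong. Either (ℓ′, M′) = (ℓ, M), or its star has a smaller key than P. At most Δg hubs are of the second kind, and only they can have positive terms. Every term is an integer of value at most Mℓ. Hence only O(g) hubs have negative terms.

Counting leaves, t − O(g) hubs have all ℓ leaves. Each of them holds the copies of a and b of its triple and, since ℓ ≥ 3, a leaf of its slot. Leaves have degree one, so these triples are disjoint.

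*Case 2: P is not a star.* Then p ≥ 1, so every reduced star has a smaller key than P. We mark the parameters of $P_x$ by the subscript x. They satisfy

$$p_x\le p,\qquad r_x\ge r-2,\qquad \sum_x r_x=rt,\qquad \sum_x\sigma_x\ge\sigma t,\qquad \sigma_x\le3\Delta r.$$

Suppose that x is not improved and $\sigma_x\ge\sigma$. Then $P_x$ is efficient and has no strong hub. So it is reduced, and its key is at least that of P. This forces

$$p_x=p,\qquad\sigma_x=\sigma,\qquad\ell_x\ge\ell.\tag{5}$$

In particular, only improved slots have $\sigma_x>\sigma$. By the bound on $\sum_x\sigma_x$, only O(g) slots have $\sigma_x<\sigma$. Thus all but O(g) slots are unimproved and satisfy (5), and these have $r_x\ge r$.

Since $\sum_xr_x=rt$, all but O(g) of them have $r_x=r$. Such a slot holds exactly two copies of a or b in total. It has $\ell_x=\ell$, and so the last coordinate of the key gives $u_x\le u$.

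Each of the u − 1 hubs other than s that has a leaf in P also has one in $P_x$, because that leaf has no other permitted neighbor. So only one copy of s in $P_x$ has leaves. It must hold the copies of a and b of its own triple. These triples, one for each of t − O(g) slots, are disjoint. ∎

**Proof of Lemma 13.** Suppose that every no-instance with $q\le n^{1/4}$ is accepted with probability below 1/2. By Lemma 14, the test then separates yes-instances from no-instances. It runs in time $N^{O(1)}$ with polynomial advice, and its sampling can be implemented with exponentially small error. Repeating the test and fixing the coins gives (i).

Otherwise, some no-instance is accepted with probability at least 1/2. By Lemma 12(b), its accepted labelings have density $e^{-O(t)}$. Every matching of U has at most t − Ω(t) triples, so by Lemma 15 each accepted labeling has Ω(t) improved slots. The corresponding output of $A_{j+1}$ has size at most $\tau\le N^{3/2}/t$.

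For each slot, list all placements of patterns in Next(P) on the O(1) nodes that can belong to $P_x$. Lemma 8 gives (ii), since $\Omega(t)\ge n^{1/5}$ for large N. ∎

**Proof of Theorem 2.** Form a rooted forest as follows. Its roots are the finitely many reduced patterns with at most $2^{h+1}$ nodes, and the children of P are the patterns in Next(P). The forest is finitely branching. It has no infinite path, because keys decrease. By König's lemma it is finite. Let J be its depth, which depends only on ε.

Fix a large N. Start with the pattern of Lemma 9 and apply the Descent Lemma repeatedly. Since the forest is finite, all parameters L and all hidden constants are bounded independently of N. Every value of n that occurs is at least $N^\eta$, where $\eta=5^{-J}/11$.

Alternative (ii) can occur at most J times, so alternative (i) eventually holds. For every large N we thus obtain a circuit of size $N^{O(1)}$ that decides all instances of Theorem 11 with $q\le N^{\eta/4}$. Hence NP ⊆ P/poly. ∎

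**Proof of Corollary 3.** The 3-restricted trees are exactly solvable, as shown in Section 2. Conversely, given any exactly solvable restriction, buy a cheapest member m and pay the owner of $E_i$ the amount $-\sum_{e\notin E_i}c_em_e$. This mechanism is truthful, so Theorem 2 applies. ∎

Lemma 7 compares bids that differ on many edges, so Theorem 2 needs a seller who owns many edges. For single-edge sellers, Corollary 3 excludes only improvements through exact optimization over a restriction. Whether a deterministic truthful mechanism of another kind can beat 5/3 in that setting remains open.
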